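# Redeeming k-Means Without Stability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg proved that no clustering procedure is scale invariant, rich and consistent. Cohen-Addad, Kanade and Mallmann-Trenn restored possibility by asking for consistency only when the number of clusters stays the same. They showed that $k$-means satisfies these refined axioms on balanced, well-separated inputs, and violates them in general.

We show that the violation can be repaired by giving up a vanishing fraction of the points. For any scale-invariant rule that chooses $k$, we construct a random procedure that satisfies all three axioms for every outcome of its random choices. On a given input with $n$ points, with probability close to one, it returns exactly $k$ clusters whose cost is at most the optimum once $\tilde O(k^{5/3}n^{2/3})$ points are disregarded. No separation, balance or triangle inequality is needed. We only cap the ratio between distances, and the cap is arbitrary and enters no bound. The same holds for $k$-median and $k$-center. Conversely, for $k$-means and $k$-median with boundedly many clusters, every randomized procedure must give up $\Omega(\sqrt n)$ points, and every deterministic one $\Omega(n)$.

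## 1 Introduction

Kleinberg [13] proposed three requirements for a map from pairwise distances to partitions. The output should not depend on the unit of distance (*scale invariance*). Every partition should be a possible output (*richness*). Shrinking distances inside the output clusters and stretching those between them should leave the output unchanged (*consistency*). He proved that no map has all three properties.

Cohen-Addad, Kanade and Mallmann-Trenn [3] argued that the fault lies with consistency, since such a transformation can change the appropriate number of clusters. Their *refined consistency* lets the output change provided that the number of clusters changes too. They call a procedure *admissible* if it is scale invariant, rich and satisfies this axiom.

Their aim was to reconcile the axioms with the objectives used in practice, and here the outcome was mixed. Single linkage is admissible. The $k$-means optimum, with $k$ chosen by the elbow method, satisfies the axioms when the clusters have nearly equal sizes and each point is more than $5.3$ times closer to its own center than to any other. On general inputs, $k$-means, $k$-median and $k$-center are all inadmissible.

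A single point lying between two clusters violates the separation hypothesis. For most data, therefore, the basic question remains: *how good can the clustering returned by an admissible procedure be?* One might expect a substantial loss, because a consistent transformation can move the best center of a cluster and thereby reassign a constant fraction of the points. We show that this expectation is correct for deterministic procedures and wrong for randomized ones.

### 1.1 Our contributions

Following [3], we separate the choice of the number of clusters from the choice of the partition. The first is left to an arbitrary scale-invariant rule $\kappa$, such as the elbow method. A *random admissible procedure* is a distribution over admissible procedures. The axioms thus hold with certainty, even against transformations chosen with knowledge of the random choices. Only the performance on a given input is random. Our results are as follows.

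1. **Near-optimal clustering is admissible** (Theorem 3.1). With probability close to one, our procedure returns exactly $k=\kappa(d)$ clusters. Their cost is at most the optimum after $\tilde O(k^{5/3}n^{2/3})$ points are disregarded. For fixed $k$ and distances within a constant factor of each other, this is a $(1+\tilde O(n^{-1/3}))$-approximation for $k$-means.
2. **An efficient version** (Theorem 3.6). The same method makes single-swap local search admissible in polynomial time. It keeps a constant approximation ratio, up to a similar additive term.
3. **A multiplicative version** (Theorem 3.7). If $O(k\log^2 n/\varepsilon)$ points may be returned as singletons, an admissible procedure achieves cost $(1+\varepsilon)\mathrm{OPT}_k$ with no additive term.
4. **Lower bounds** (Theorem 4.1). For a bounded number of clusters, however chosen, the additive loss is $\Omega(\sqrt n)$ with randomness and $\Omega(n)$ without it.

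For constant $k$, the number of points that the axioms force one to give up therefore lies between $\Omega(n^{1/2})$ and $\tilde O(n^{2/3})$. We do not determine the exact exponent.

**Audit points.** The main idea is to put a small random sample of points into uniformly random clusters. Consider a ball around any point $c$. Under a consistent transformation, sample points in the cluster of $c$ can only enter the ball, and the other sample points can only leave it. Every change thus biases the cluster labels inside the ball in the same direction. If the labels look unbiased both before and after the transformation, then hardly any sample point entered or left. In that case the sampled cost of *every* set of centers is almost unchanged, and a set that was best by a clear margin cannot be overtaken. If the labels look biased, or no set has a clear margin, the procedure moves to another number of clusters. On a fixed input this is unlikely.

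The argument uses very little about the objective. It shows that the refined axioms are no obstacle to $k$-means on large data sets. It also shows that they cannot favor one center-based objective over another, except through a vanishing fraction of the points.

### 1.2 Related Work

The closest work is [3]. Kleinberg [13] had already shown that center-based objectives violate consistency for fixed $k$. Other responses to his theorem change the object being axiomatized. Ben-David and Ackerman [1] consider quality measures, Zadeh and Ben-David [20] make $k$ part of the input, and Kuroda et al. [15] consider hierarchies. A second line restricts the transformations [14, 18]. In particular, Kłopotek and Kłopotek [14] show that $k$-means is consistent under contractions of a cluster toward its centroid. We allow all of Kleinberg's transformations. We know of no earlier admissible procedure that is nearly optimal for $k$-means without a clusterability assumption.

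Several of our tools come from elsewhere. Approximating costs on a uniform sample [17] and disregarding some points [2] are standard. Selection with exponential noise, and answering only after a stability test, come from differential privacy [16, 5, 4]. Randomizing the number of discarded points resembles the shifted inverse mechanism [7], and noisy local search appears in [9]. Replicable clustering [6] also seeks identical outputs under shared randomness, but for two independent samples, whereas our second input is adversarial. Theorem 3.7 uses random isolation in the spirit of [19]. The audit argument is, to our knowledge, new.

**Organization of the paper:** Section 2 states the axioms and reduces admissibility to a property of partial procedures. Section 3 gives the constructions and Section 4 the lower bounds. Three supporting claims are proved in Appendix A.

**Preliminaries.** Fix $n\ge4$ and write $L=\ln n$. An *input* is a symmetric function $d$ on $[n]\times[n]$ that is zero on the diagonal and positive elsewhere. It need not be a metric unless we say so. Its largest value is $D$, and its *spread* is $D$ divided by its smallest positive value. A partition is *non-trivial* if it has between $2$ and $n-1$ parts.

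Fix $p\in\{1,2,\infty\}$, for $k$-median, $k$-means and $k$-center respectively. The cost of a list of distances is the sum of their $p$-th powers, or their maximum if $p=\infty$. As in [3], centers are input points. For $S\subseteq[n]$, $\mathrm{cost}(S)$ is the cost of the distances $d(x,S)$, $x\in[n]$. For a partition $\mathcal P$, choose a center in each part and list the distance from each point to the center of its part. Then $\mathrm{cost}(\mathcal P)$ is the least cost of such a list. The minimum over partitions with $k$ parts equals the minimum over sets of $k$ centers, and is denoted $\mathrm{OPT}_k$.

**Definition 1.1.** A partition $\mathcal P$ is *$t$-optimal* if, for some choice of centers, deleting at most $t$ of the $n$ distances leaves a list of cost at most $\mathrm{OPT}_{|\mathcal P|}$.

For $p<\infty$ this implies $\mathrm{cost}(\mathcal P)\le\mathrm{OPT}_{|\mathcal P|}+tD^p$.

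We express costs through tail functions. For a non-negative, non-increasing function $F$ with bounded support, let
$$\Phi(F)=\int_0^\infty F(r)\,p\,r^{p-1}\,dr\quad(p<\infty),\qquad \Phi(F)=\sup\{r:F(r)>0\}\quad(p=\infty),$$
with $\sup\emptyset=0$. If $F(r)$ counts the entries of a list that exceed $r$, then the list has cost $\Phi(F)$. Deleting its $t$ largest entries replaces $F$ by $(F-t)_+$. The functional $\Phi$ is monotone, and rescaling all distances multiplies it by a constant.

## 2 An Axiomatic Reduction

A *procedure* $f$ maps each input to a non-trivial partition. An input $d'$ is a *$\mathcal P$-consistent transformation* of $d$ if $d'\le d$ on pairs inside a part of $\mathcal P$, and $d'\ge d$ on all other pairs.

**Axiom 2.1** (Scale Invariance). $f(\alpha d)=f(d)$ for all $d$ and all $\alpha>0$.

**Axiom 2.2** (Richness). Every non-trivial partition equals $f(d)$ for some $d$.

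**Axiom 2.3** (Refined Consistency [3]). If $d'$ is an $f(d)$-consistent transformation of $d$ and $|f(d')|=|f(d)|$, then $f(d')=f(d)$.

A procedure is *admissible* if it satisfies all three. In [3] the last axiom is phrased through the elbow of a cost function, which there equals the number of parts returned. The form above applies to any procedure. A *selection rule* is a scale-invariant map $\kappa$ from inputs to $\{2,\dots,n-1\}$. Examples are a constant, and the elbow rule, which maximizes $\mathrm{OPT}_{k-1}/\mathrm{OPT}_k$.

Axiom 2.3 allows a procedure to decline a particular number of clusters on a particular input. The next definition isolates this freedom.

**Definition 2.4.** A *partial $k$-procedure* $g$ assigns a partition with $k$ parts to some of the inputs, subject to two conditions.

- Scaling $d$ changes neither whether $g(d)$ is defined nor its value.
- If $g(d)=\mathcal P$, $d'$ is a $\mathcal P$-consistent transformation of $d$, and $g(d')$ is defined, then $g(d')=\mathcal P$.

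Throughout, $g_{n-1}(d)$ joins the closest pair, with ties broken in a fixed order, and leaves all other points as singletons. It is a partial $(n-1)$-procedure that is defined everywhere, and its output is optimal.

**Lemma 2.5.** *Let $\Delta\ge1$, and let $g_k$ be a partial $k$-procedure for each $2\le k\le n-2$. For inputs of spread at most $\Delta$, let $K(d)\in\{2,\dots,n-1\}$ be a scale-invariant choice of an index such that $g_{K(d)}(d)$ is defined. Then some admissible $f$ satisfies $f(d)=g_{K(d)}(d)$ on all these inputs.*

*Proof.* Call a non-trivial partition *separated* in $d$ if every distance between parts exceeds $\Delta$ times every distance inside a part. An input with a separated partition has spread greater than $\Delta$.

Suppose that $\mathcal P\ne\mathcal Q$ have equally many parts, that $d'$ is a $\mathcal P$-consistent transformation of $d$, and that $\mathcal Q$ is separated in $d'$. Neither partition refines the other. So some pair $e$ is joined only by $\mathcal P$, and some pair $e'$ only by $\mathcal Q$. Then
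$$d(e)\ge d'(e)>\Delta\, d'(e')\ge\Delta\, d(e').\tag{1}$$
Hence $d$ has spread greater than $\Delta$, and $\mathcal P$ is not separated in $d$. Taking $d'=d$ shows that an input has at most one separated partition of each size.

On inputs of spread greater than $\Delta$, let $f$ return the separated partition with the fewest parts, or $g_{n-1}(d)$ if there is none. Clearly $f$ is scale invariant. It is rich, because $\mathcal Q$ is the only separated partition of the metric that equals $1$ inside the parts of $\mathcal Q$ and $2\Delta$ between them.

For Axiom 2.3, let $d'$ be a $\mathcal P$-consistent transformation of $d$, and suppose that $\mathcal P=f(d)$ and $\mathcal Q=f(d')$ are different partitions with $k$ parts. A separated partition with $n-1$ parts joins the closest pair. So if $k=n-1$, both are values of $g_{n-1}$, which is impossible.

If $k<n-1$, each of the two is either separated or a value of $g_k$ at an input of spread at most $\Delta$. By (1), $\mathcal Q$ is not separated, so $d'$ has spread at most $\Delta$. Then $\mathcal P$ is not separated in $d$, since it would remain separated in $d'$. Thus both are values of $g_k$, contradicting Definition 2.4. $\square$

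The cap $\Delta$ serves only to obtain richness. It may be arbitrarily large and appears in none of our bounds. If Axiom 2.2 is dropped, all our constructions work with no cap.

## 3 Admissible Clustering Functions

### 3.1 Admissibility of Near-Optimal k-Means

**Theorem 3.1.** *Let $p\in\{1,2,\infty\}$, $\delta\in(0,1)$ and $\Delta\ge1$, and let $\kappa$ be a selection rule. There is a random admissible procedure $f$ such that, for every input $d$ of spread at most $\Delta$, the following hold with $K=|f(d)|$.*

1. *Always $K\ge\kappa(d)$, and $\Pr[K\ge\kappa(d)+j]\le\delta^j$ for every $j\ge1$. In particular, $K=\kappa(d)$ with probability at least $1-\delta$.*
2. *With probability at least $1-4/n^2$, the partition $f(d)$ is $t$-optimal for*
$$t=O\big(K^{5/3}(n/\delta)^{2/3}\log n\big).$$

*The hidden constant is absolute.*

*Proof.* For each $2\le k\le n-2$, put $m=k^{5/3}(n/\delta)^{2/3}L$. We construct a random partial $k$-procedure $g_k$ such that, for every input $d$:

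- **(G1)** $g_k(d)$ is defined with probability at least $1-\delta$;
- **(G2)** the probability that $g_k(d)$ is defined but not $O(m)$-optimal is at most $4n^{-3}$.

This suffices. Draw the $g_k$ independently, let $K(d)$ be the least $k\ge\kappa(d)$ for which $g_k(d)$ is defined, and apply Lemma 2.5. Part 1 follows from (G1), and part 2 from (G2) by a union bound over $k$.

If $m>n$, every partition is $m$-optimal, and we let $g_k$ return a fixed one. Otherwise $n\ge k^5\delta^{-2}$, which gives
$$k^3L\le m\le n\qquad\text{and}\qquad 4n^{-3}\le\delta/2.\tag{2}$$
The three claims below use nothing about $m$ except (2). Set
$$b=5\sqrt{kmL},\qquad s=3kb\,n/m.$$
By (2), $k^2\le b\le3m$.

**The audit.** Put each point into a set $Z$ independently with probability $m/n$, and give each $z\in Z$ an independent uniform label $\sigma(z)\in[k]$. These choices do not depend on the input. For $c\in[n]$, $j\in[k]$ and $r\ge0$, define
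$$A^d_{c,j}(r)=\sum_{z\in Z:\ d(z,c)\le r}\big(k\cdot\mathbf 1[\sigma(z)=j]-1\big).$$
The input $d$ *passes the audit* if $|A^d_{c,j}(r)|\le b$ for all $c,j,r$. For a set $T$ of $k$ centers, define its tail and its sampled tail by
$$F^d_T(r)=|\{x\in[n]:d(x,T)>r\}|,\qquad \hat F^d_T(r)=\frac nm\,|\{z\in Z:d(z,T)>r\}|.$$

**Claim 3.2.** *For every input $d$, with probability at least $1-3n^{-3}$, the input passes the audit, $|Z|\le4m$, and*
$$|\hat F^d_T(r)-F^d_T(r)|\le s\quad\text{for all $k$-sets $T$ and all $r$.}\tag{3}$$

For $S=\{c_1<\dots<c_k\}$, define a partition $\mathcal P(S,d)$ as follows. Part $j$ contains $c_j$. A point $z\in Z\setminus S$ goes to part $\sigma(z)$. Every other point goes to the part of its nearest center, with ties going to the smallest index.

The next claim is the heart of the proof. It is deterministic, so it also covers transformations that depend on $Z$ and $\sigma$.

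**Claim 3.3.** *Suppose that $d$ and $d'$ both pass the audit and that $d'$ is a $\mathcal P(S,d)$-consistent transformation of $d$. Then $\mathcal P(S,d')=\mathcal P(S,d)$, and*
$$|\hat F^d_T(r)-\hat F^{d'}_T(r)|\le s\quad\text{for all $k$-sets $T$ and all $r$.}\tag{4}$$

*Proof of Claim 3.3.* A point outside $Z\cup S$ gets no farther from its own center and no closer to any other center. It therefore keeps its part, which proves the first assertion.

Fix $r$ and any point $c$, and let $j$ be the part containing $c$. Say that $z\in Z$ *crosses* if exactly one of $d(z,c)\le r$ and $d'(z,c)\le r$ holds. Only crossing points contribute to the difference $A^{d'}_{c,j}(r)-A^d_{c,j}(r)$, and this difference is at most $2b$. There are three kinds of crossing point.

- If $z\notin S$ and $\sigma(z)=j$, then $z$ is in the part of $c$. It can only enter the ball, so it contributes $k-1\ge1$.
- If $z\notin S$ and $\sigma(z)\ne j$, then $z$ is in another part. It can only leave the ball, so it contributes $1$.
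- At most $k$ crossing points lie in $S$, and each contributes at least $-(k-1)$.

Hence at most $2b+k(k-1)+k\le3b$ points cross. The truth of $d(z,T)>r$ can change only if $z$ crosses for some $c\in T$. This affects at most $3kb$ points of $Z$, which gives (4). $\square$

**Choosing the centers.** For $u\ge0$, let
$$V_d(T,u)=\Phi\big((\hat F^d_T-u)_+\big).$$
This estimates the cost of $T$ after $u$ points are discarded, and it is non-increasing in $u$. Fix an order on $k$-sets, and compare pairs (number, set) lexicographically.

Let $\mathcal S$ be a family of $k$-sets, and let $(\xi_T)_{T\in\mathcal S}$ be independent exponential variables with mean $\mu$. Say that $T\in\mathcal S$ *wins at $d$* if
$$\big(V_d(T,\xi_T),T\big)<\big(V_d(U,\xi_U+s),U\big)\qquad\text{for all }U\in\mathcal S\setminus\{T\}.$$
In words, $T$ is best even when each rival may discard $s$ extra points.

**Claim 3.4.**

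*(a) If (4) holds, $T$ wins at $d$, and $U$ wins at $d'$, then $T=U$. In particular, an input has at most one winner.*

*(b) For fixed $d$ and $Z$, a winner exists with probability at least $1-s/\mu$.*

*(c) If (3) holds and $T$ wins at $d$, then $\Phi\big((F^d_T-s-\xi_T)_+\big)\le\min_{U\in\mathcal S}\mathrm{cost}(U)$.*

Now let $\mathcal S$ consist of all $k$-sets, and let $\mu=2s/\delta$. If $d$ passes the audit and has a winner $S$, set $g_k(d)=\mathcal P(S,d)$. Otherwise leave $g_k(d)$ undefined.

Fix any outcome of $Z$, $\sigma$ and $\xi$. Scaling $d$ does not affect the audit or $\mathcal P(S,d)$, and it multiplies all values $V_d(T,u)$ by the same factor. Next, suppose that $g_k(d)=\mathcal P(S,d)$ and that $g_k$ is defined at a $\mathcal P(S,d)$-consistent transformation $d'$. Claim 3.3 gives (4), so the winner at $d'$ is $S$ by Claim 3.4(a). Thus $g_k(d')=\mathcal P(S,d')=\mathcal P(S,d)$, and $g_k$ is a partial $k$-procedure.

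By Claims 3.2 and 3.4(b), $g_k(d)$ is undefined with probability at most $3n^{-3}+\delta/2\le\delta$. This is (G1).

There are at most $n^k$ sets, so $\max_T\xi_T\le(k+3)L\mu$ except with probability $n^{-3}$. Assume this bound and the conclusions of Claim 3.2, and let $S$ be the winner. Use $S$ as the centers of $\mathcal P(S,d)$. Delete the distances of the points of $Z$, and then the $\lceil s+\xi_S\rceil$ largest remaining ones. The tail of what is left is at most $(F^d_S-s-\xi_S)_+$. By Claim 3.4(c), its cost is at most $\mathrm{OPT}_k$. The number of deleted distances is
$$O\Big(m+\frac{kLs}{\delta}\Big)=O\Big(m+\frac{k^{5/2}L^{3/2}n}{\delta\sqrt m}\Big)=O(m),$$
by the choice of $m$. This is (G2). $\square$

**Remark 3.5.** Suppose that the input is drawn from a distribution, such as a mixture of Gaussians with arbitrary weights and overlap. Choose $\Delta$ so that the spread exceeds it with probability at most $\delta$. By averaging, some single deterministic admissible procedure returns a $t$-optimal partition with $\kappa(d)$ parts, with probability at least $1-2\delta-4/n^2$ over the data.

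### 3.2 Admissibility of Local Search

The procedure above examines all $k$-sets. Since Claim 3.3 controls every set of centers at once, it can also protect the intermediate steps of an algorithm.

**Theorem 3.6.** *Let $p\in\{1,2\}$, with $\rho=5$ for $p=1$ and $\rho=82$ for $p=2$. Let $\delta$, $\Delta$ and $\kappa$ be as in Theorem 3.1. There is a random admissible procedure that uses one evaluation of $\kappa$ and polynomially many arithmetic operations, and has the following properties. On every metric of spread at most $\Delta$, part 1 of Theorem 3.1 holds, and with probability at least $1-4/n^2$,*
$$\mathrm{cost}(f(d))\le\rho\,\mathrm{OPT}_K+O\big(K^{7/3}(n/\delta)^{2/3}\log^{5/3}n\big)\,D^p.$$

*Proof.* We use the following inequality of Gupta and Tangwongsan [10, inequality (3.9) and Claim 3.1]. In a metric, every $k$-set $S$ admits $k$ single swaps whose changes in cost sum to at most
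$$\mathrm{OPT}_k-3\,\mathrm{cost}(S)+2\big(2\,\mathrm{OPT}_k^{1/p}+\mathrm{cost}(S)^{1/p}\big)^p .$$
This is at most $(\rho\,\mathrm{OPT}_k-\mathrm{cost}(S))/p$, where for $p=2$ we use $8\sqrt{xy}\le32x+y/2$. Let $\mathcal N(S)$ consist of $S$ and all $k$-sets one swap away. A swap that inserts a point already in $S$ is no better than keeping $S$. Therefore
$$\min_{U\in\mathcal N(S)}\mathrm{cost}(U)-\rho\,\mathrm{OPT}_k\le\Big(1-\frac1{pk}\Big)\big(\mathrm{cost}(S)-\rho\,\mathrm{OPT}_k\big).\tag{5}$$

Take $m=k^{7/3}(n/\delta)^{2/3}L^{5/3}$. If $m>n$, a fixed partition again suffices. Otherwise (2) holds, and we define $b$, $s$, $Z$ and $\sigma$ as before. Put $\tau=\lceil2kL\rceil$ and $\mu=2\tau s/\delta$.

Start from $S_0=\{1,\dots,k\}$. For $i=1,\dots,\tau$, let $S_i$ be the winner in the family $\mathcal N(S_{i-1})$. Each round has its own exponential variables, drawn in advance: one for each possible swap and one for making no swap. Set $g_k(d)=\mathcal P(S_\tau,d)$ if $d$ passes the audit and every round has a winner.

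Suppose that $g_k$ is defined at $d$ and at a $g_k(d)$-consistent transformation $d'$. Claim 3.3 gives (4). By Claim 3.4(a) and induction on $i$, the two runs visit the same sets, so $g_k(d')=g_k(d)$. Scale invariance holds as before. For a fixed input, $g_k$ is undefined with probability at most $3n^{-3}+\tau s/\mu\le\delta$.

There are at most $n^4$ exponential variables. Except with probability $4n^{-3}$, all of them are at most $7L\mu$ and the conclusions of Claim 3.2 hold. Put $w=s+7L\mu=O(m/k)$. Tails vanish beyond $D$, so $\Phi((F-w)_+)\ge\Phi(F)-wD^p$. Claim 3.4(c) then gives
$$\mathrm{cost}(S_i)\le\min_{U\in\mathcal N(S_{i-1})}\mathrm{cost}(U)+wD^p.$$
Iterating with (5), starting from $\mathrm{cost}(S_0)\le nD^p$, we obtain
$$\mathrm{cost}(S_\tau)-\rho\,\mathrm{OPT}_k\le\big(ne^{-\tau/(pk)}+pkw\big)D^p=O(m)D^p.$$
The points of $Z$ add at most $4mD^p$.

We combine the $g_k$ as in Theorem 3.1. All steps take polynomial time. In particular, a separated partition consists of the connected components of a threshold graph, so it can be found by trying all thresholds. $\square$

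### 3.3 Admissibility with a Few Singletons

The preceding guarantees say little when a few points carry most of the cost. Allowing some singleton clusters gives a purely multiplicative guarantee.

**Theorem 3.7.** *Let $p\in\{1,2\}$, $2\le k\le n-1$, $\varepsilon,\delta\in(0,1)$ and $\Delta\ge1$. There is a random admissible procedure with the following property. On every metric of spread at most $\Delta$, with probability at least $1-\delta$, the output has cost at most $(1+\varepsilon)\mathrm{OPT}_k$ and consists of at most $k$ clusters together with $O(k\varepsilon^{-1}\log^2n\,\log(2/\delta))$ singletons.*

*Proof.* Let $z=\lceil Ck\varepsilon^{-1}L^2\ln(2/\delta)\rceil$ for a large constant $C$. If $2k+z>n-2$, apply Lemma 2.5 with $K(d)=n-1$. Otherwise we define $g_K$ independently for each $2k<K\le2k+z$. For the other $K\le n-2$, we leave $g_K$ undefined everywhere.

A *candidate* is a pair $(S,R)$ of sets with $|S|=k$ and $|R|=k+1$. Let $Y$ consist of $R\setminus S$ together with the first points outside $S\cup R$, so that $|Y|=K-k$. The candidate's partition makes the points of $Y$ singletons. It assigns the other points to their nearest center in $S$, with ties going to the smallest index. With $\mathrm{sep}(R)=\min_{x\ne y\in R}d(x,y)^p$, define the candidate's score as
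$$\lambda(S,R)=\max\Big\{2^{-p},\ \frac{\sum_{x\notin Y}d(x,S)^p}{\mathrm{sep}(R)}\Big\}.$$
The score is scale invariant. The points of $R$ lie in different parts. Hence a transformation consistent with the candidate's partition preserves that partition and does not increase the score.

Draw independent exponential variables $\xi_{S,R}$ with mean $\mu=\varepsilon/(2(2k+3)L)$, and draw $\theta$ uniformly from $[-2,L+1]$. The *value* of a candidate is $\ln\lambda(S,R)-\xi_{S,R}$. If exactly one candidate has value at most $\theta$, let $g_K(d)$ be its partition. That candidate still has value at most $\theta$ after a $g_K(d)$-consistent transformation. So $g_K$ is a partial $K$-procedure.

Fix a metric $d$ and let $W=\max_R\mathrm{sep}(R)$. Then
$$2^{-p}W\le\mathrm{OPT}_k\le nW.$$
The first inequality holds because two of any $k+1$ points share an optimal center. For the second, take the first $k+1$ points of a farthest-first traversal [8]. Their pairwise distances are at least the covering radius of the first $k$. Pairing an optimal $S$ with a maximizing $R$ thus gives a candidate of score at most $\mathrm{OPT}_k/W\le n$.

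There are at most $n^{2k+1}$ candidates, so all $\xi_{S,R}$ are at most $\varepsilon/2$ except with probability $n^{-2}$. The least value is below all others by at least $\mu$ with probability at least $1/e$. Indeed, fix a candidate and condition on the variables of the others. By memorylessness, it leads by $\mu$ with at least $1/e$ times the probability that it leads at all. Summing over candidates gives the bound.

Suppose that both events occur. The least value then lies in $[-2,L]$, so $\theta$ isolates it with probability at least $\mu/(L+3)$. The isolated candidate has score at most $e^{\varepsilon/2}\mathrm{OPT}_k/W$. Its partition costs at most $W$ times its score, hence at most $(1+\varepsilon)\mathrm{OPT}_k$.

Each $K$ therefore succeeds with probability $\Omega(\varepsilon/(kL^2))$, and one of the $z$ values succeeds with probability at least $1-\delta$. Apply Lemma 2.5, taking for $K(d)$ the first index in this range whose partition is defined and cheapest, or $n-1$ if none is defined. $\square$

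## 4 Inadmissibility

It was shown in [3] that exact $k$-means with the elbow rule is inadmissible. We now show that neither a different selection rule nor a small error repairs this. In particular, Theorem 3.1 needs both its randomness and a loss polynomial in $n$.

**Theorem 4.1.** *There is a constant $c>0$ such that the following hold for $p\in\{1,2\}$ and every integer $q\ge2$. Call a partition $\mathcal P$ $E$-good for an input if $2\le|\mathcal P|\le q$ and $\mathrm{cost}(\mathcal P)\le\mathrm{OPT}_{|\mathcal P|}+E$.*

1. *Let $E=cn/q^3\ge1$. For every procedure satisfying Axiom 2.3, there is a metric with distances in $[1,2]$ on which the output is not $E$-good.*
2. *Let $E=c\sqrt n/q^2\ge1$. For every distribution over such procedures, there is a metric with distances in $[1,2]$ on which the output is $E$-good with probability less than $1/2$.*

On these inputs a $t$-optimal partition has additive error $O(t)$. For constant $q$, the theorem thus gives $t=\Omega(n)$ and $t=\Omega(\sqrt n)$ respectively.

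### 4.1 Proof of Theorem 4.1

We build a sequence of more than $q$ inputs, no two of which share a good partition. We arrange that later inputs are consistent transformations of earlier ones, so that the procedure runs out of possible numbers of clusters.

Let $M=4q$ and $\gamma=1/(16q)$. Let $\ell$ be the largest multiple of $M$ with $(q+1)\ell\le n$. Round $E$ up to an integer. If $c$ is small enough, then $n\le2q\ell$ and
$$100M^2E\le\ell\ \ \text{in both parts},\qquad 100M^3E^2\le\ell\ \ \text{in part 2}.\tag{6}$$

Take disjoint sets $A,H_1,\dots,H_{q-1},J$ of $\ell$ points each. We call $A,H_1,\dots,H_{q-1}$ the *blocks*. Split $A$ into equal pieces $A_1,\dots,A_M$, and split $J$ into equal pieces $J_1,\dots,J_M$. For $x\ne y$, let $d(x,y)^p=2-a(x,y)$, where the *affinity* $a$ is given by the following table.

| Pair | Affinity |
|---|---|
| both points in the same block | $1/2$ |
| one in $J_i$ and one in $A_i$, for the same $i$ | $2\gamma$ |
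| one in $J$ and one in some $H_i$ | $\gamma$ |
| any other pair | $0$ |

Let $B=2E+2$. Inside each $A_i$ we will choose a star $\Sigma_i$ with a hub $h_i$ and $iB$ leaves. Each star has at most $5ME$ vertices. The input $d_t$, for $1\le t\le M$, is obtained by raising the affinity to $1$ on the edges of $\Sigma_1,\dots,\Sigma_t$. All distances lie in $[1,2]$, so each $d_t$ is a metric.

**Claim 4.2.** *If $\mathcal P$ is $E$-good for $d_t$, then it has a part $C$ with $|A\setminus C|\le2E$ and $|(C\cap J)\,\triangle\, J_t|\le E/\gamma$.*

Only one part can contain most of $A$. For $t\ne t'$, (6) gives $|J_t\triangle J_{t'}|=2\ell/M>2E/\gamma$. Hence no partition is good for two of the inputs.

When $f(d_t)$ is good, write $C_t$ for the part given by Claim 4.2. Call $t$ *binding* if $f(d_t)$ is good and all of $\Sigma_{t+1},\dots,\Sigma_M$ lie inside $C_t$. Suppose that $t<t'$ are both binding. Then $d_{t'}$ is an $f(d_t)$-consistent transformation of $d_t$, and the two outputs differ. By Axiom 2.3 they have different numbers of parts. So at most $q-1$ indices are binding.

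*Part 1.* Suppose that every output is good. Choose the stars one after another, placing $\Sigma_{t+1}$ inside $A_{t+1}\cap C_1\cap\dots\cap C_t$. By (6), this set has at least $\ell/M-2EM\ge5ME$ points, so the choice is possible. All $M$ indices are then binding, a contradiction.

*Part 2.* Choose each $\Sigma_i$ uniformly at random in $A_i$, independently of the other stars and of $f$. Condition on $f$ and $\Sigma_1,\dots,\Sigma_t$, and suppose that $f(d_t)$ is good. The later stars have at most $5M^2E$ vertices in total. Each falls outside $C_t$ with probability at most $2EM/\ell$. So $t$ fails to be binding with probability at most $10M^3E^2/\ell\le1/2$. Consequently
$$\sum_{t=1}^M\Pr[f(d_t)\text{ is good}]\le2\sum_{t=1}^M\Pr[t\text{ is binding}]\le2(q-1)<M/2.$$
For some $t$ and some fixed choice of stars, $f(d_t)$ is therefore good with probability less than $1/2$. $\square$

## A Missing Proofs

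*Proof of Claim 3.2.* We use Bernstein's inequality [11]. Consider a sum of independent mean-zero terms, each bounded by $h$ in absolute value, with total variance at most $v$. It exceeds $b$ in absolute value with probability at most $2\exp(-b^2/(2v+2hb/3))$.

The quantity $A^d_{c,j}(r)$ is such a sum over the points of a ball, with $h=k$ and $v=km$. Since $b\le3m$, its absolute value exceeds $b$ with probability at most $2\exp(-b^2/(4km))\le2n^{-6}$. There are at most $n^2$ balls and $k\le n$ labels. So the audit fails with probability at most $2n^{-3}$.

For a fixed $X\subseteq[n]$, the deviation $|Z\cap X|-(m/n)|X|$ is such a sum with $h=1$ and $v=m$. Its absolute value exceeds $b$ with probability at most $2n^{-6k}$. Apply this to $X=[n]$ and to the at most $n^{k+1}$ sets $\{x:d(x,T)>r\}$. The total failure probability is at most $4n^{1-5k}\le n^{-3}$. If none of these events occurs, then $|Z|\le m+b\le4m$, and the error in (3) is at most $bn/m\le s$. $\square$

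*Proof of Claim 3.4.* (a) By (4) and the monotonicity of $\Phi$, we have $V_d(T,u+s)\le V_{d'}(T,u)$ for all $T$ and $u$. The same holds with $d$ and $d'$ exchanged. If $T\ne U$, then
$$\begin{aligned}
(V_d(T,\xi_T),T)&<(V_d(U,\xi_U+s),U)\le(V_{d'}(U,\xi_U),U)\\
&<(V_{d'}(T,\xi_T+s),T)\le(V_d(T,\xi_T),T),
\end{aligned}$$
a contradiction. Taking $d'=d$ gives uniqueness.

(b) This adapts the usual memorylessness argument for exponential shifts (see, e.g., [12]). For $T\in\mathcal S$, let $I_T$ be the set of $u\ge0$ such that
$$(V_d(T,u),T)<(V_d(U,\xi_U+s),U)\quad\text{for all }U\in\mathcal S\setminus\{T\}.$$
This set does not depend on $\xi_T$. It is empty or a half-line, because $V_d(T,\cdot)$ is non-increasing. Conditioning on the other variables therefore gives
$$\Pr[\xi_T\in I_T]\ge e^{-s/\mu}\Pr[\xi_T+s\in I_T].$$
The event on the left says that $T$ wins, and these events are disjoint. The event on the right says that $T$ minimizes $(V_d(T,\xi_T+s),T)$, which holds for exactly one $T$. Summing over $T$, a winner exists with probability at least $e^{-s/\mu}\ge1-s/\mu$.

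(c) For $U=T$ the bound follows from the monotonicity of $\Phi$. For $U\ne T$, (3) and the definition of winning give
$$\Phi\big((F^d_T-s-\xi_T)_+\big)\le V_d(T,\xi_T)\le V_d(U,\xi_U+s)\le V_d(U,s)\le\Phi(F^d_U)=\mathrm{cost}(U).\qquad\square$$

*Proof of Claim 4.2.* Let $K=|\mathcal P|$, and fix the best center in each part. The *gain* of a non-center is its affinity to the center of its part. The cost of $\mathcal P$ is $2(n-K)$ minus the total gain.

Taking $h_t$ and one point from each of $H_1,\dots,H_{K-1}$ as centers achieves total gain
$$G=\frac{K(\ell-1)}2+\frac{tB}2+\gamma\ell+\frac{\gamma\ell}M.$$
So the total gain of $\mathcal P$ is at least $G-E$.

Suppose that the centers meet at most $K-1$ blocks. A point of those blocks gains at most $1/2$, plus another $1/2$ if it is one of the at most $5M^2E\le\ell/4$ star vertices. Every other point gains at most $2\gamma$, and $2\gamma n\le\ell/4$. The total is at most $K\ell/2-\ell/8$, which is less than $G-E$ by (6).

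Hence the centers lie in $K$ different blocks. Points outside these blocks and $J$ gain nothing, and $J$ gains at most $\gamma\ell+\gamma\ell/M$ in total. At most one center lies in $A$. In $d_t$, a point other than $h_t$ meets at most $\max\{1,(t-1)B\}\le tB-(B-1)$ raised edges. So if $h_t$ were not a center, the total gain would be at most $G-(B-1)/2<G-E$.

Thus $h_t$ is a center. Let $C$ be its part. Assigning every point to its best center would give total gain exactly $G$. Compared with that assignment, each point of $A\setminus C$ loses at least $1/2$, and each point of $(C\cap J)\triangle J_t$ loses $\gamma$. The total loss is at most $E$, which proves both bounds. $\square$
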